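# Neural-ESO Stability: A Single-Loop Proof of Ultimate Boundedness Under a Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the stability theorem of Zhang et al. for the Neural Extended State Observer (Neural-ESO) is given in this letter. Their result assumes a Lipschitz network, bounded disturbance and input rates, and a reference bounded with its first two derivatives. Its proof also imposes two small-gain inequalities. We treat the controller and observer as one stable linear filter and obtain uniform ultimate boundedness from a single loop estimate, with no Lyapunov function. Our only gain condition is $L_N\gamma<1$, where $L_N$ is the Lipschitz constant and $\gamma$ is the peak gain of the filter. It follows from the original inequalities. For two degrees of freedom and scalar gains, it cannot be weakened without restricting the plant or the network.

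**Index Terms:** Robust Control, Learning-Based Control, Extended State Observer, Small-Gain Analysis

## I. INTRODUCTION

A learned disturbance model that reads the state of a robot closes a feedback loop, even when it is designed as a feedforward term. On a landing quadrotor, for example, a tracking error changes the predicted ground effect, which changes the thrust and hence the tracking error. A stability proof must show that this loop does not amplify errors.

Learning-based controllers limit this effect by bounding the Lipschitz constant of the network [2]. Zhang et al. [1] combine such a network with an extended state observer (ESO) [3], [4]. Their Theorem 1 states that the tracking and observer errors are uniformly ultimately bounded (UUB). Its proof, the only one we know, uses a Lyapunov function for each subsystem, two interconnection gains, and three applications of Young's inequality with free parameters. It ends by requiring two small-gain inequalities [1, (33)]. These do not appear in the theorem's statement. We count them among its hypotheses, because the statement is false with no gain condition (Section IV-A).

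Control theory offers another route, through input-output estimates. The small-gain argument and exponential weighting go back to Sandberg and Zames [5], [6], and their input-to-state versions for Lur'e systems are developed in [7], [8]. We use this classical technique and give the argument in full. What we add is the reduction of Neural-ESO to one such loop and the resulting gain conditions. The closest bandwidth condition we know is in [9], which treats a reduced-order ESO without a network by a Lyapunov method.

This letter makes three contributions, all under the boundedness assumptions of [1]:

1. We prove UUB from one loop estimate whenever $L_N\gamma<1$.
2. We show that the inequalities of [1] imply an explicit bandwidth rule, which implies $L_N\gamma<1$. This recovers their theorem in full.
3. We show that the threshold is sharp for two degrees of freedom with scalar gains, and that no gain condition is needed for the translational quadrotor model of [1].

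Section II recalls the system, and Section III contains the complete proof. Section IV, on which that proof does not depend, examines the scope of the gain condition. Section V concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[a;b]$ for stacked blocks.

### A. System Dynamics and Control Law

The plant and controller of [1] are

$$
M\ddot q+C\dot q+G=u+d,\qquad u=Mu_0+C\dot q+G,\qquad u_0=\ddot q^\star+k_pe+k_d\dot e-\hat f. \tag{1}
$$

Here $q\in\mathbb R^n$, $e=q^\star-q$, and $k_p,k_d$ are diagonal with positive entries $k_{p,j},k_{d,j}$. The terms $M,C,G$ may depend on the state, and $M$ is invertible. With the total disturbance $f=M^{-1}d$, (1) gives $\ddot q=u_0+f$.

### B. Neural Extended State Observer

The disturbance estimate is $\hat f=f_N+\Delta\hat f$. Its first term is $f_N=h(z)$, where the network $h$ is $L_N$-Lipschitz and $z(t)=[q(t);\dot q(t);u(t-T_s)]$. Its second term comes from the observer

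$$
\dot{\hat x}_1=\hat x_2+\beta_1(q-\hat x_1),\qquad
\dot{\hat x}_2=u_0+\hat f+\beta_2(q-\hat x_1),\qquad
\tfrac{d}{dt}\Delta\hat f=\beta_3(q-\hat x_1). \tag{2}
$$

As in [1], all observer poles are at $-\omega_o<0$, so $(\beta_1,\beta_2,\beta_3)=(3\omega_o,3\omega_o^2,\omega_o^3)$.

## III. NONLINEAR STABILITY ANALYSIS

We write the errors as the state of a linear filter, bound the filter's input by its output, and close the loop. We then check that the hypothesis of [1] implies ours.

### A. Tracking and Observer Error Dynamics

Set $\tilde f=f-\hat f$, $e_{state}=[e;\dot e]$, $\tilde e_{obs}=[q-\hat x_1;\dot q-\hat x_2;\tilde f]$, and $w=\dot f-\dot f_N$. Equations (1) and (2) give

$$
\dot e_{state}=\underbrace{\begin{bmatrix}0&I\\-k_p&-k_d\end{bmatrix}}_{A_e}e_{state}+\underbrace{\begin{bmatrix}0\\-I\end{bmatrix}}_{B_e}\tilde f,
\qquad
\dot{\tilde e}_{obs}=\underbrace{\begin{bmatrix}-\beta_1I&I&0\\-\beta_2I&0&I\\-\beta_3I&0&0\end{bmatrix}}_{A_{obs}}\tilde e_{obs}+\underbrace{\begin{bmatrix}0\\0\\I\end{bmatrix}}_{B_{obs}}w .
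$$

For $E=[e_{state};\tilde e_{obs}]$ and $y=[\dot e;\ddot e]$, this is one system

$$
\dot E=AE+Bw,\qquad y=HE, \tag{3}
$$

where $H$ consists of the first $2n$ rows of $A$. The matrix $A$ is Hurwitz, since it is block triangular with Hurwitz diagonal blocks. Define

$$
\Phi(s)=H(sI-A)^{-1}B,\qquad \gamma=\sup_{\nu\in\mathbb R}|\Phi(i\nu)|.
$$

### B. Coupling Through the Network

As in [1], the following bounds are assumed along a solution of (1)–(2). Differentiated signals are locally absolutely continuous, and derivative bounds hold almost everywhere. This allows ReLU networks.

**Assumption 1.** $|\dot f|\le L_1$.

**Assumption 2.** $|\dot u|\le L_u$, including on the initial delay interval.

**Assumption 3.** The signals $q^\star,\dot q^\star,\ddot q^\star$ are bounded.

**Lemma 1.** *Under Assumptions 1–3,*

$$
|w|\le C_f+L_N|y|,\qquad C_f=L_1+L_N\big(L_u+\sup|\dot q^\star|+\sup|\ddot q^\star|\big).
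$$

*Proof.* We have $|w|\le L_1+L_N|\dot z|$ and $\dot z=[\dot q^\star;\ddot q^\star;\dot u(t-T_s)]-[y;0]$. ∎

### C. Single-Loop Stability Proof (UUB)

**Theorem 1** (Closed-loop UUB). *Let Assumptions 1–3 hold and let $L_N\gamma<1$. There are $K,\sigma>0$, depending only on $L_N,k_p,k_d,\omega_o$, such that*

$$
|E(t)|\le K\big(\mathrm e^{-\sigma t}|E(0)|+C_f\big),\qquad t\ge0. \tag{4}
$$

*The same constants serve for every initial time, so $E$ is globally UUB.*

*Proof.* Since $\Phi$ is stable and strictly proper, it is uniformly continuous on a strip around the imaginary axis. We can therefore fix $\sigma>0$ such that $A_\sigma=A+\sigma I$ is Hurwitz and $\gamma_\sigma=\sup_\nu|\Phi(i\nu-\sigma)|$ satisfies $L_N\gamma_\sigma<1$.

Write $\|v\|_t^2=\int_0^t\mathrm e^{2\sigma s}|v(s)|^2\,ds$. The constants $K_1,K_2$ below depend only on $A_\sigma,B,H$. Variation of constants gives

$$
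\mathrm e^{\sigma t}E(t)=\mathrm e^{A_\sigma t}E(0)+\int_0^t\mathrm e^{A_\sigma(t-s)}B\,\mathrm e^{\sigma s}w(s)\,ds. \tag{5}
$$

The causal kernel $H\mathrm e^{A_\sigma t}B$ has Fourier transform $\Phi(i\nu-\sigma)$. Multiplying (5) by $H$ and applying Plancherel's theorem, with $w$ cut off after time $t$, gives $\|y\|_t\le K_1|E(0)|+\gamma_\sigma\|w\|_t$. By Lemma 1, $\|w\|_t$ is finite and at most $C_f\mathrm e^{\sigma t}/\sqrt{2\sigma}+L_N\|y\|_t$. Hence

$$
(1-L_N\gamma_\sigma)\|w\|_t\le L_NK_1|E(0)|+C_f\,\mathrm e^{\sigma t}/\sqrt{2\sigma}. \tag{6}
$$

The Cauchy–Schwarz inequality in (5) gives

$$
\mathrm e^{\sigma t}|E(t)|\le K_2\big(|E(0)|+\|w\|_t\big). \tag{7}
$$

Substituting (6) into (7) proves (4). ∎

### D. Recovering the Original Theorem

The hypothesis of [1] uses positive definite matrices with

$$
A_e^\top P_e+P_eA_e=-Q_e,\qquad A_{obs}^\top P_{obs}+P_{obs}A_{obs}=-Q_{obs}.
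$$

Let $\lambda_e,\lambda_o$ be the least eigenvalues of $Q_e,Q_{obs}$, and put $b=|P_eB_e|$ and $c=|P_{obs}B_{obs}|$. Let $\lambda_c$ be any constant with $|k_pe|+|k_d\dot e|\le\lambda_c|e_{state}|$ for all $e_{state}$. Written out, [1, (33)] requires, for some $\delta_e,\delta_o,\delta_c>0$,

$$
\lambda_e>\delta_e+\frac{(cL_N\lambda_c)^2}{\delta_o},\qquad
\lambda_o-2cL_N>\delta_o+\delta_c+\frac{b^2}{\delta_e}. \tag{8}
$$

**Proposition 1.** *Let $\kappa=\max_j\max\{1,\sqrt{1+2k_{p,j}}/k_{d,j}\}$. Then*

$$
(8)\quad\Longrightarrow\quad\omega_o>3\kappa L_N\quad\Longrightarrow\quad L_N\gamma<1 .
$$

*In particular, Theorem 1 contains the theorem of [1].*

*Proof.* **1. First implication.** Put $g_e=2b/\lambda_e$ and $g_o=2c/\lambda_o$. Drop $\delta_c$ from (8), apply AM–GM to each right side, and multiply. This gives $\lambda_e(\lambda_o-2cL_N)>4bcL_N\lambda_c$, that is,

$$
L_N\,g_o\,(1+\lambda_cg_e)<1. \tag{9}
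$$

It remains to show $g_o\ge3/\omega_o$ and $1+\lambda_cg_e\ge\kappa$.

For a unit vector $v$, the vector $x=[v;\beta_1v;\beta_2v]/\beta_3$ satisfies $A_{obs}x=-B_{obs}v$. Thus $\lambda_o|x|^2\le2x^\top P_{obs}B_{obs}v\le2c|x|$, and $g_o\ge|x|\ge3/\omega_o$.

Diagonal entries $j$ and $n+j$ of the equation for $P_e$ give

$$
2k_{p,j}(P_e)_{j,n+j}\ge\lambda_e,\qquad 2k_{d,j}(P_e)_{n+j,n+j}\ge\lambda_e+2(P_e)_{j,n+j}.
$$

Since $b\ge(P_e)_{n+j,n+j}$, we get $g_e\ge(1+1/k_{p,j})/k_{d,j}$. As $\lambda_c\ge k_{p,j}$, it follows that $\lambda_cg_e\ge(1+k_{p,j})/k_{d,j}\ge\sqrt{1+2k_{p,j}}/k_{d,j}$.

**2. Second implication.** The observer maps $w$ to $\tilde f$ by $(s^2+\beta_1s+\beta_2)/(s+\omega_o)^3$. Expanding this in partial fractions,

$$
\Phi(s)=-\begin{bmatrix}sI\\s^2I\end{bmatrix}(s^2I+sk_d+k_p)^{-1}\left(\frac1{s+\omega_o}+\frac{\omega_o}{(s+\omega_o)^2}+\frac{\omega_o^2}{(s+\omega_o)^3}\right).
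$$

At $s=i\nu$, the scalar factor has modulus at most $3/\omega_o$. The matrix factor has norm at most $\kappa$, because on each axis

$$
\nu^2+\nu^4\le(k_{p,j}-\nu^2)^2+(1+2k_{p,j})\nu^2\le\kappa^2\,|k_{p,j}-\nu^2+i\nu k_{d,j}|^2 .
$$

Hence $\gamma\le3\kappa/\omega_o$. ∎

**Remark 1** (Tuning). For any $L_N,k_p,k_d$, the gain condition can be met by raising $\omega_o$ alone. For $k_p=\omega_c^2I$ and $k_d=2\omega_cI$ with $\omega_c\ge1/\sqrt2$, it suffices that $\omega_o>3L_N$.

**Remark 2.** In contrast, (8) forces $L_N<1/2$ for every choice of gains. The last diagonal entry of the equation for $P_{obs}$ gives $-2(P_{obs})_{2n,3n}\ge\lambda_o$, so $g_o\ge1$. Also $\lambda_c\ge k_{d,j}$ gives $\lambda_cg_e\ge1$. The claim follows from (9).

## IV. CASE STUDIES

### A. A Gyroscopic Plant: The Threshold Is Sharp

The network below is the rank-one perturbation used for the complex stability radius [10]. The plant is chosen so that Assumption 2 holds at resonance.

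**Proposition 2.** *Let $n=2$, let $k_p,k_d$ be multiples of $I$, and let $L_N\gamma\ge1$. There are constant $M,C,G$, a linear $L_N$-Lipschitz network, and a disturbance for which a solution of (1)–(2) with $q^\star=0$ satisfies Assumptions 1–3, $E(0)=0$, and $|E(t)|\to\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $E\in\mathbb C^5$ and $\Phi(s)\in\mathbb C^2$. Choose $\nu$ such that $v=\Phi(i\nu)$ has norm $\gamma$, and set

$$
M=1,\qquad C=-i\nu,\qquad G=0,\qquad h(z)=v^*[q;\dot q]/\gamma^2 .
$$

The Lipschitz constant of $h$ is $1/\gamma\le L_N$. With $R=(i\nu I-A)^{-1}$, the solution of (3) for $w=t\mathrm e^{i\nu t}$ and $E(0)=0$ is

$$
E=t\mathrm e^{i\nu t}RB+r,\qquad r=(\mathrm e^{At}-\mathrm e^{i\nu t}I)R^2B .
$$

The term $r$ and all its derivatives are bounded, so $|E(t)|\to\infty$.

Define $q=-e$, $d=f=f_N+\int_0^tw$, and $u=\ddot q-i\nu\dot q-f$, with $u=u(0)$ for $t<0$. Recover the observer states from $\tilde e_{obs}$. Then $w=\dot f-\dot f_N$, and (3) gives back (1)–(2).

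Since $y=vw+Hr$, the rate $\dot f=w-v^*y/\gamma^2=-v^*Hr/\gamma^2$ is bounded. Since $(\frac d{dt}-i\nu)(t\mathrm e^{i\nu t})=\mathrm e^{i\nu t}$, the rate $\dot u=(\frac d{dt}-i\nu)\ddot q-\dot f$ is bounded too. ∎

### B. The Quadrotor: No Gain Condition Is Needed

The translational quadrotor model of [1] has constant $M,G$ and $C=0$. Assumptions 1 and 2 then bound the jerk, and a Landau–Kolmogorov interpolation argument makes the loop gain arbitrarily small.

**Proposition 3.** *Let $M,G$ be constant and $C=0$. For any $L_N$ and any gains as in Section II, the error $E$ is UUB over all solutions satisfying Assumptions 1–3 with fixed bounds.*

*Proof.* The acceleration $\ddot q=M^{-1}(u-G)+f$ is Lipschitz with constant $J=|M^{-1}|L_u+L_1$. For $\tau\ge1$, $t\ge2\tau$ and $q_j=q(t-j\tau)$, Taylor's formula gives

$$
\dot q=\frac{3q_0-4q_1+q_2}{2\tau}+O(J\tau^2),\qquad \ddot q=\frac{q_0-2q_1+q_2}{\tau^2}+O(J\tau).
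$$

Now $|w|\le L_1+L_N(L_u+|\dot q|+|\ddot q|)$ and $q^\star$ is bounded. So for a constant $C_\tau$ independent of the solution,

$$
|w(t)|\le C_\tau+\frac{4L_N}{\tau}\sum_{j=0}^2|E(t-j\tau)|,\qquad t\ge2\tau. \tag{10}
$$

On $[0,2\tau]$, Lemma 1 and Gronwall's inequality bound $|w|$ by a constant times $1+|E(0)|$.

Fix $\sigma_0>0$ with $A+\sigma_0I$ Hurwitz, and let $\Gamma=\int_0^\infty\mathrm e^{\sigma_0s}|\mathrm e^{As}B|\,ds$. Choose $\tau>\max\{1,36L_N\Gamma\}$ and $\sigma=\min\{\sigma_0,1/(2\tau)\}$. Each delay in (10) multiplies the weighted norm by at most $\mathrm e^{2\sigma\tau}<3$. Thus (10), and Minkowski's inequality in (5), give constants $K_3,K_4$ with

$$
\|w\|_t\le K_3\big(|E(0)|+\mathrm e^{\sigma t}\big)+\frac{36L_N}{\tau}\|E\|_t,\qquad
\|E\|_t\le K_4|E(0)|+\Gamma\|w\|_t .
$$

Since $36L_N\Gamma/\tau<1$, the norm $\|w\|_t$ is at most a constant times $|E(0)|+\mathrm e^{\sigma t}$. Inequality (7) needs only that $A_\sigma$ is Hurwitz, and it completes the proof. ∎

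**Remark 3.** As in the analysis of [1], Assumption 2 is a hypothesis on solutions of the unsaturated law (1). We make no claim about a loop in which an active rate limiter overrides that law.

## V. CONCLUSION

Under Assumptions 1–3 and $L_N\gamma<1$, ultimate boundedness of Neural-ESO follows from a one-line bound on the residual rate and one weighted estimate for a stable linear filter. This covers every choice of gains certified in [1], and it gives an explicit sufficient observer bandwidth for every Lipschitz constant.

## REFERENCES

[1] F. Zhang, R. Suganda, J. Chen, W. Liu, H. Fu, B. Hu, and Q. Lin, "Neural-ESO: A dual-pathway architecture for provably robust learning-based control," arXiv:2607.06535, 2026.

[2] G. Shi et al., "Neural Lander: Stable drone landing control using learned dynamics," in *Proc. Int. Conf. Robotics and Automation*, 2019, pp. 9784–9790.

[3] J. Han, "From PID to active disturbance rejection control," *IEEE Trans. Ind. Electron.*, vol. 56, no. 3, pp. 900–906, 2009.

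[4] Z. Gao, "Scaling and bandwidth-parameterization based controller tuning," in *Proc. American Control Conf.*, 2003, pp. 4989–4996.

[5] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, no. 2, pp. 228–238, 1966.

[6] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[7] B. Jayawardhana, H. Logemann, and E. P. Ryan, "The circle criterion and input-to-state stability," *IEEE Control Syst. Mag.*, vol. 31, no. 4, pp. 32–67, 2011.

[8] C. Guiver, H. Logemann, and M. R. Opmeer, "Infinite-dimensional Lur'e systems: Input-to-state stability and convergence properties," *SIAM J. Control Optim.*, vol. 57, no. 1, pp. 334–365, 2019.

[9] S. Zhong, Y. Huang, and L. Guo, "A parameter formula connecting PID and ADRC," arXiv:1910.14283, 2019.

[10] D. Hinrichsen and A. J. Pritchard, "Stability radius for structured perturbations and the algebraic Riccati equation," *Syst. Control Lett.*, vol. 8, pp. 105–113, 1986.
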